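# Monte Carlo Exploring Policies with PAC Bounds: A Short Proof of Local Optimality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MCESP+PAC hill climbs through a space of policies by comparing sampled returns. Ceren, Doshi and Banerjee showed that, in partially observable multiagent settings, it improves at every step and returns an $\epsilon$-locally optimal policy with probability at least $1-\delta$. Their proof divides the neighbors of a policy by value and bounds four types of error. We replace this analysis by one expectation, the expected number of confidence intervals that miss their target. The count succeeds because the policies being compared are sampled independently, which the earlier proof does not use. It lowers the failure probability to $\delta^2/N$ for a neighborhood of size $N$, and it also gives almost sure termination. The same count applies to the companion algorithm MCESIP+PAC conditionally on the other agent's actions. A small game shows that the unconditional guarantee claimed for that algorithm is false.

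## 1. INTRODUCTION

Reinforcement learning (RL) under partial observability can proceed by searching directly among policies. Perkins' Monte Carlo exploring starts for POMDPs (MCES-P) [9] changes one action of the current policy, simulates both versions, and keeps the change if the sampled returns favor it. Thresholds taken from Greiner's PALO algorithm [5] give this search a probably approximately correct (PAC) guarantee.

Ceren, Doshi and Banerjee [2] carry the method to a self-interested agent that shares its environment with others, and call it MCESP+PAC. Their central result [2, Theorem 1] asserts monotone improvement, approximate local optimality and termination. They state a parallel result [2, Theorem 3], with a proof by analogy, for an algorithm MCESIP+PAC that sorts its samples by the other agent's actions. Our contributions are as follows:

1. We prove their Theorem 1, with the same thresholds and sample sizes, from one application of Hoeffding's inequality. The proof has no error types and no classes of neighbors.
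2. The same computation improves the failure probability from $\delta$ to $\delta^2/N$. It also proves termination, which is stated in [2] but not argued there.
3. We prove their Theorem 3 for a fixed action sequence of the other agent, and its conditional guarantees for all sequences at once. We show that it fails for unconditional values against a mixed strategy.

As in [2], the learner knows bounds on its rewards, and the other agents follow fixed policies or fixed distributions over policies.

## 2. RELATED WORK

The closest argument is the appendix of [2], which follows Greiner [5]. It distinguishes wrong transformations from wrong terminations, and early decisions from final ones. Each of the four resulting events receives a one-sided estimate over a subset of the neighborhood, and the estimates are then recombined. Ceren's dissertation [1] also develops these algorithms from PALO. The extension to teams by Ceren, Doshi and He [3] appeals to Greiner for one guarantee and enlarges the list of errors for another. We rely on [1, 2] for the details of Greiner's method. As we recall it, almost sure termination is already part of his theorem.

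Reasoning on the event that all confidence intervals hold is standard in Hoeffding races [8] and in the action elimination of Even-Dar, Mannor and Mansour [4]. We borrow that idea, along with the device of drawing samples in advance [7] and the first-moment proof of the Borel–Cantelli lemma. These alone do not recover the theorem: with the tail estimate of [2], two-sided intervals give failure probability $2\delta$.

Our observation is that PALO evaluates two candidates on the same sample, whereas MCES-P generates separate trajectories for each. Hoeffding's bound for two independent samples [6] therefore applies. It doubles the exponent, which more than pays for the second side.

## 3. BACKGROUND

A policy $\pi$ of agent $i$ assigns an action to each observation history $\vec o$ of length less than the horizon $T$. Its value $V(\pi)$ is the expected discounted reward of a $T$-step trajectory. Each trajectory is generated afresh, including any random choice of policy by the other agents.

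Write $\pi\leftarrow(\vec o,a)$ for $\pi$ with its action at $\vec o$ set to $a$. This policy is a *neighbor* of $\pi$ if $a\ne\pi(\vec o)$. Let $N\ge1$ be a finite bound on the number of neighbors, so that there are finitely many policies. The *gain* of a neighbor $\pi'$ is $\Delta(\pi')=V(\pi')-V(\pi)$. A policy is *$\epsilon$-locally optimal* if none of its neighbors has gain above $\epsilon$.

To sample the pair $(\vec o,a)$, MCES-P runs $\pi\leftarrow(\vec o,a)$ once and records a *score*. The score is the discounted reward from $\vec o$ onward, or zero if $\vec o$ does not occur. The action at $\vec o$ has no effect on the remaining reward. Hence, as Perkins observed, the mean scores of $(\vec o,a)$ and $(\vec o,\pi(\vec o))$ differ by exactly the gain of $\pi\leftarrow(\vec o,a)$.

Let $R_{min}<R_{max}$ bound $i$'s reward over all states and joint actions, and put

$$D=T(R_{max}-R_{min}),\qquad \Lambda=2D.$$

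We take $R_{min}\le0\le R_{max}$, which can be arranged by a constant shift that changes neither $D$ nor any gain. Every score then lies in $[TR_{min},TR_{max}]$, an interval of length $D$, as the range bound [2, Eq. 1] requires.

**MCESP+PAC** Fix $\epsilon>0$ and $0<\delta<1$. The algorithm runs in stages $m=1,2,\ldots$ with budgets $\delta_m=6\delta/(m^2\pi^2)$, where $\pi$ is for once the circle constant. These budgets sum to $\delta$. The sample bound and thresholds of stage $m$ are

$$k_m=\left\lceil\frac{2\Lambda^2}{\epsilon^2}\ln\frac{2N}{\delta_m}\right\rceil,\qquad
t_p=\begin{cases}\Lambda\sqrt{\dfrac1{2p}\ln\dfrac{2(k_m-1)N}{\delta_m}}&\text{if }1\le p<k_m,\\[2mm] \epsilon/2&\text{if }p=k_m.\end{cases}\tag{1}$$

A stage starts with no data and samples the pairs in any order, possibly adaptive, up to $k_m$ times each. A neighbor $\pi'=\pi\leftarrow(\vec o,a)$ can be tested when $(\vec o,a)$ and $(\vec o,\pi(\vec o))$ have the same number $p\ge1$ of scores.¹ Let $\hat\Delta_p(\pi')$ be the difference of their average scores. After each sample, the algorithm applies two rules:

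- **Transform.** If some neighbor has $\hat\Delta_p(\pi')>t_p$, adopt such a neighbor and begin the next stage.
- **Stop.** Otherwise, if every neighbor can be tested and has $\hat\Delta_p(\pi')\le\epsilon-t_p$, return $\pi$.

When all counts reach $k_m$, both cutoffs equal $\epsilon/2$ and one rule must apply. Thus every stage ends. The last part of the Appendix covers other readings of the conventions in [2].

¹ Each neighbor is tested with its own count, as in the appendix of [2] and in Perkins' template as reproduced in [1].

**Hoeffding's inequality** [6, Theorem 2] If $S$ is a sum of independent random variables lying in intervals of lengths $c_1,\ldots,c_n$, then for $t>0$,

$$\Pr\big(|S-E[S]|\ge t\big)\le2\exp\Big(-2t^2\Big/\sum\nolimits_l c_l^2\Big).\tag{2}$$

## 4. LOCAL OPTIMALITY IN MULTIAGENT SETTINGS

We first treat the learner that regards other agents as part of its environment, and then the learner that monitors their actions.

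### 4.1 MCESP+PAC

Both rules can be read from the interval $\hat\Delta_p\pm t_p$. The algorithm transforms when one interval lies above $0$, and stops when all lie below $\epsilon$. It can therefore err only if an interval misses its gain. Counting these misses gives the following result, which contains [2, Theorem 1] because $\delta^2/N\le\delta$.

**THEOREM 1 (LOCAL OPTIMALITY OF MCESP+PAC).** *MCESP+PAC stops almost surely. With probability at least $1-\delta^2/N$, both of the following hold:*

1. *Every transformation strictly increases the value of the policy.*
2. *The returned policy is $\epsilon$-locally optimal.*

The proof is in the Appendix. For the unpruned Tiger problem of [2], with $\delta=0.1$ and $N=128$, the failure probability is below $10^{-4}$.

### 4.2 MCESIP+PAC

Under perfect monitoring, MCESIP+PAC files each score in a *bin* indexed by the other agent's action sequence $b=(a_j^0,\ldots,a_j^{T-1})$. Let $[R^{a_j}_{min},R^{a_j}_{max}]$ bound $i$'s reward when $j$ plays $a_j$. We assume that these intervals are nondegenerate and contain zero. The scores in bin $b$ then lie in an interval of length

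$$D^b=\sum_{t=0}^{T-1}\big(R^{a_j^t}_{max}-R^{a_j^t}_{min}\big)\le D.$$

Each bin has its own counts and averages, and uses Eq. 1 with $\Lambda=2D^b$. The algorithm transforms when the first rule applies in some bin, and stops when the second applies in all bins.

A bin estimates the *conditional gain* $\Delta^b(\pi')$, the difference between the two mean scores given $b$. Its sign can differ from that of $\Delta(\pi')$, which limits what can be proved.

**PROPOSITION 2 (FAILURE FOR UNCONDITIONAL VALUES).** *Let $\epsilon\le1$. There is a game with perfect monitoring and a fixed mixed strategy for $j$ in which, with probability at least $1/2$, MCESIP+PAC either never stops or makes a transformation that does not increase $V$.*

Thus [2, Theorem 3] is false for $\delta<1/2$ if its expected values mean $V$ and the mixed strategies used in [2] are allowed. The following version holds.

**THEOREM 3 (LOCAL OPTIMALITY UNDER PERFECT MONITORING).** *Suppose that at most $B$ bins can occur. With probability at least $1-B\delta^2/N$, both of the following hold for MCESIP+PAC:*

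1. *Every transformation has positive conditional gain in the bin that triggered it.*
2. *If the algorithm stops, every neighbor has conditional gain at most $\epsilon$ in every bin in which it passed the stopping test.*

*If $j$'s action sequence is the same in all trajectories, then every conclusion of Theorem 1 holds for MCESIP+PAC, including termination.*

In [2] the number of bins is taken to be at most the number of observation histories. In that case $B\le N$, and the probability above is at least $1-\delta$.

## 5. CONCLUDING REMARKS

The thresholds of MCESP+PAC come from a method that tests candidates on shared samples, but they are applied to independent samples. The resulting slack allows two-sided intervals, after which one count gives improvement, local optimality and termination together. For MCESIP+PAC the same slack pays for a guarantee in every bin. An unconditional guarantee against general mixed strategies requires a change to that algorithm.

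## APPENDIX

**Proof of Theorem 1** Condition on the run up to the start of stage $m$, if that stage is reached. Draw $k_m$ scores for every pair in advance and reveal them on request. This leaves the law of the run unchanged and defines $\hat\Delta_p(\pi')$ for all neighbors $\pi'$ and all $p\le k_m$. Call $(\pi',p)$ a *miss* if

$$|\hat\Delta_p(\pi')-\Delta(\pi')|\ge t_p.$$

The estimate $\hat\Delta_p(\pi')$ has mean $\Delta(\pi')$ and is a sum of $2p$ independent terms, each in an interval of length $D/p$. By Eqs. 2 and 1, the probability of a miss is at most

$$2e^{-pt_p^2/D^2}\le\begin{cases}2\left(\dfrac{\delta_m}{2(k_m-1)N}\right)^2&\text{if }p<k_m,\\[3mm] 2\left(\dfrac{\delta_m}{2N}\right)^2&\text{if }p=k_m.\end{cases}$$

The first line applies to at most $(k_m-1)N$ choices of $(\pi',p)$ and the second to at most $N$, so each line contributes at most $\delta_m^2/(2N)$. The number $W$ of misses in the entire run therefore satisfies

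$$E[W]\le\sum_{m\ge1}\frac{\delta_m^2}{N}\le\frac{\delta^2}{N}.\tag{3}$$

In a stage without a miss, transforming to $\pi'$ implies $\Delta(\pi')>\hat\Delta_p(\pi')-t_p>0$, and stopping implies $\Delta(\pi')<\hat\Delta_p(\pi')+t_p\le\epsilon$ for every neighbor. Both numbered claims follow, since $\Pr(W\ge1)\le E[W]$.

By Eq. 3, $W$ is also finite almost surely. From some stage on, then, every transformation strictly increases $V$. There are finitely many policies and every stage ends, so the algorithm stops. ∎

**Proof of Proposition 2** Let $T=2$ and give both agents the actions *left* and *right*. At the first step, $i$ earns $1$ if the actions match and $0$ otherwise. The game then enters a state in which all rewards are $0$. The public signal is constant, and the private signal reveals $j$'s action. Before each trajectory, $j$ chooses between *always left* and *always right* by a fair coin, so there are two bins. Every policy of $i$ has value $1/2$, so no transformation increases $V$.

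Let $\pi'$ be the neighbor that reverses the first action of the initial policy, and let $b$ be the bin in which $\pi'$ matches $j$. In that bin, $\pi'$ always scores $1$ and the initial policy always scores $0$. Every comparison there gives $\hat\Delta_p(\pi')=1>\epsilon-t_p$, so the stopping test never passes in $b$.

The first trajectory drawn for $\pi'$ falls in $b$ with probability $1/2$. On this event the first stage cannot end by stopping, even if the rule inspects only the bins encountered so far. The algorithm must transform or run forever. ∎

**Proof of Theorem 3** At the start of a stage, draw an infinite list of trajectories for each pair. The successive scores that fall in a bin of positive probability are independent draws from the conditional law given that bin. Lists for different pairs are independent. A bin of probability zero under either policy almost surely yields no comparison.

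The count leading to Eq. 3 thus applies in each bin, with $D^b$ and $\Delta^b$ in place of $D$ and $\Delta$. Summing over bins gives $E[W]\le B\delta^2/N$. When $W=0$, the two implications after Eq. 3 give the numbered claims. If only one action sequence occurs, then $B=1$, $\Delta^b=\Delta$ and every stage ends, so the termination argument applies as well. ∎

**Other conventions** The proof of Theorem 1 is complete for the algorithm of Section 3. The text of [2] also admits the following variants.

*Sampling beyond $k_m$.* Suppose that the threshold $\epsilon/2$ is used at every common count $q\ge k_m$, under any schedule that completes each stage. Redefine $(\pi',k_m)$ to be a miss if $|\hat\Delta_q-\Delta|\ge\epsilon/2$ for some $q\ge k_m$. Hoeffding's lemma [6] gives $E[e^{\lambda(X-E[X])}]\le e^{\lambda^2D^2/8}$ for each score $X$ and real $\lambda$. Hence

$$M_q=\exp\big(\lambda q(\hat\Delta_q-\Delta)-q\lambda^2D^2/4\big),\qquad M_0=1,$$

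is a nonnegative supermartingale, and $\Pr(\sup_qM_q\ge x)\le1/x$ by Ville's inequality [10]. A miss forces $M_q\ge e^{k_m\epsilon^2/\Lambda^2}$ for some $q$ and one of $\lambda=\pm\epsilon/D^2$. Its probability is still at most $2(\delta_m/2N)^2$, so Eq. 3 is unchanged. The same holds within each bin.

*Discarding trajectories that avoid $\vec o$.* The retained scores lie in an interval of length $D$ without any shift of rewards. Their means differ by $\Delta/\rho$, where $\rho$ is the probability of $\vec o$, which is the same under both policies. Define misses relative to $\Delta/\rho$. The conclusions $\Delta/\rho>0$ and $\Delta/\rho<\epsilon$ imply $\Delta>0$ and $\Delta<\epsilon$, respectively. Histories with $\rho=0$ must be skipped, and their gains are zero.

*A smaller $\Lambda$.* Suppose that prior knowledge supplies a bound $\Lambda<2D$ on the range of a difference of two scores. The slack may then vanish, and we fall back on the one-sided device of [2, 5]. Count only overestimates as misses when $\Delta\le0$, and only underestimates when $\Delta>0$. A stage without such a miss still makes a correct decision. The one-sided form of Eq. 2, which omits the leading factor $2$, applied to the $p$ paired differences bounds each miss by $e^{-2pt_p^2/\Lambda^2}$. These bounds sum to at most $\delta_m$ in stage $m$. Thus $E[W]\le\delta$, which gives termination and the original confidence $1-\delta$.
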